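# Online Anomaly Detection in Crowds of Unlabeled Random Walkers with Asymptotic Bounds on Detection Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-level video anomaly detectors receive, in each frame, a list of positions and features without identities. We ask how quickly a single anomalous object can be detected from such lists. We model the crowd as $N$ independent finite-range random walks on a discrete torus, with $\lambda$ objects per cell on average. The nominal law is known, features are independent across frames, and the anomaly has a likelihood ratio bounded above and below. As the false alarm period $\gamma$ grows, the optimal delay is asymptotic to $(\log\gamma)/I$ for an information rate $I$.

We prove that in the plane, at every fixed density, $I$ stays bounded away from zero as the scene grows. This holds even when every individual frame has exactly the nominal law. For dense planar crowds, the limiting rate is $e^{-\Theta(\lambda)}$ if the anomaly changes appearance or mean velocity, and $e^{-\Theta(\lambda^2)}$ otherwise. We find the exact constant in the exponent when the appearance changes and the mean velocity does not. In three or more dimensions, large dense crowds give only $I=\Theta(1/N)$. Finally, a CUSUM rule whose bounded evidence depends on a fixed number of frames, and has positive mean under the anomaly, has delay at least of order $N\log\gamma$.

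**Keywords:** video surveillance; anomaly detection; crowded scenes; quickest detection; asymptotic performance analysis; directed polymers

## 1. Introduction

Many surveillance cameras watch stations, streets and campuses, where an abnormal event involves one person or vehicle among many ordinary ones. An automatic monitor should report such an event soon after it starts, and should rarely disturb its operator otherwise.

Doshi and Yilmaz [1] pose this as a sequential detection problem. Their detector, MONAD, extracts the objects in each frame, scores them, and feeds the largest score to a CUSUM recursion. Objects are not matched from one frame to the next. Their stated goal is minimal delay at a given false alarm rate, and their analysis concerns the false alarm rate. It leaves open what delay is possible, and what is lost by reducing each frame to one number.

The main obstacle is the loss of identity. If tracks were available, the evidence against one object would grow at a rate unaffected by the crowd. In a dense crowd, however, many objects are plausible successors of each object at every step. The evidence may then be diluted over the whole scene. An object that looks normal and only moves abnormally is the hardest case, since no single frame carries any trace of it.

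We answer these questions for a crowd of independent random walkers, under the assumptions of Section 3.2. Our contributions are as follows.

- We show that in the plane, the optimal delay per unit of $\log\gamma$ stays bounded as the scene grows, for every density and every anomaly in the model.
- We determine how this bound depends on a large density $\lambda$. It is exponential in $\lambda$ for anomalies of appearance or mean velocity, and exponential in $\lambda^2$ for all others.
- We show that boundedness fails for dense crowds in three or more dimensions.
- We show that fixed-window CUSUM rules, the class to which MONAD belongs, lose a factor of order at least $N$ in large planar scenes.

Section 2 reviews related work, Section 3 gives the model and the detector, Section 4 states the performance results, and Section 5 concludes. Proofs are in the appendices.

## 2. Related Work

Crowded scenes are a standard benchmark for video anomaly detection [2]. Recent methods use frame prediction [3], object-level features [4], or both [1], and are mostly assessed by experiment.

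The theory of quickest detection relates the optimal delay to an information rate. This is due to Lorden [5] for independent data and to Lai [6] for dependent data, and Fuh [7] treats hidden Markov models. Theorem 1 below follows their arguments. Our main task is to evaluate the rate. Moving anomalies and unlabeled samples have been studied in sensor networks [8, 9], where nominal samples are independent over time and the anomaly's trajectory is chosen in the worst case.

Detecting a hidden path in independent noise is studied in [10, 11]. Inferring a random walker from noisy images is known as the planted directed polymer problem, and is analyzed by physical methods in [12, 13]. For the ordinary polymer in the plane, Lacoin [14] proved that the free energy is nonzero at every temperature. Berger and Lacoin [15] found its exponential order, and sharper estimates are in [16, 17]. Theorem 2(i) is the crowd analogue of [15], and we do not improve these results for independent noise.

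In those models, the walker adds a signal to an independent background at the site it visits. Here the background is a conserved crowd, and a motion anomaly adds nothing to any frame. Its likelihood involves the unknown matchings between consecutive frames, which are the subject of [18, 19]. To our knowledge, neither the detectability of such an anomaly at a rate independent of $N$ nor the $\lambda^2$ law was known.

Two tools in our proofs come from elsewhere. The replica overlap weighted by a Green function was used for polymers by Carmona and Hu [20] and by Junk and Lacoin [21]. We combine a version of it with the convexity inequality of Ricard and Xu [22].

## 3. Proposed Method

### 3.1. Motivation

A single score per frame forgets where the evidence was found. Weak evidence that recurs along one feasible path then counts no more than the same evidence scattered over the scene. The detector below keeps one statistic per cell and moves it with the likely flow of the crowd. It never commits to a track.

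### 3.2. Scene Model

The scene is the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ and $V=L^d$ cells. It contains $N$ objects, and $\lambda=N/V$. Steps lie in $\mathcal U=\{-R,\dots,R\}^d$, where $R\ge1$ and $L>4R$.

Under the nominal law $P_\infty$, the positions $X_t^i$, $t\in\mathbb Z$, are independent stationary random walks with step law $p$. The features $F_t^i$ are i.i.d. with law $\mu_0$ on a standard Borel space, independently of the positions. Under $P_\nu$, object 1 uses the step law $q$ and the feature law $\mu_1$ in all frames $t\ge\nu$.

We assume that $p$ and $q$ are positive on $\mathcal U$, that $(q,\mu_1)\ne(p,\mu_0)$, and that for some constant $B$,
$$B^{-1}\le q/p\le B,\qquad B^{-1}\le\rho:=d\mu_1/d\mu_0\le B .$$
Three quantities describe the anomaly:
$$\chi^2=\int(\rho-1)^2\,d\mu_0,\qquad v=\sum_u u\,(q(u)-p(u)),\qquad \Sigma_q=\operatorname{Cov}(q).$$

The detector sees only the unordered lists $Y_t=\{(X_t^i,F_t^i):i\le N\}$. Let $\mathcal F_t=\sigma(Y_s:s\le t)$, and let $\eta_t(x)$ be the number of objects in cell $x$ at time $t$. For a stopping time $\tau\ge1$, the false alarm rate is $1/E_\infty\tau$ and the delay is
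$$D(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
The optimal delay is $D^*(\gamma)=\inf\{D(\tau):E_\infty\tau\ge\gamma\}$.

### 3.3. Anomaly Detection

Let $N_t(x,u)$ be the unobserved number of objects that step from $x$ to $x+u$ between frames $t-1$ and $t$. Let $\bar\rho_t(y)$ be the average of $\rho$ over the features in cell $y$. Define the matrix
$$M_t(x,x+u)=\frac{q(u)}{p(u)}\,\frac{E_\infty[N_t(x,u)\mid\eta_{t-1},\eta_t]}{\eta_{t-1}(x)}\,\bar\rho_t(x+u),\qquad u\in\mathcal U. \tag{1}$$
All other entries, and entries involving an empty cell, are zero. Starting from $\mathbf r_0=0$, the detector updates a row vector and stops when its total reaches $\gamma$:
$$\mathbf r_t=(\mathbf r_{t-1}+\eta_{t-1}/N)M_t,\qquad \tau_\gamma=\min\Big\{t:\sum_x\mathbf r_t(x)\ge\gamma\Big\}. \tag{2}$$
This is the Shiryaev–Roberts rule for the model.

If the anomaly is unknown, we run (2) for a list of candidates $(q_j,\rho_j)$, $j\ge1$, and sum the statistics with weights $2^{-j}$. We say that the list *covers* $(q,\rho)$ if $\inf_j\big(\|\log(q_j/q)\|_\infty+\|\log(\rho_j/\rho)\|_\infty\big)=0$. For a finite feature alphabet, one list covers every anomaly in the model.

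### 3.4. Threshold Selection

The threshold is the desired false alarm period itself.

**Theorem 1.** *We have $E_\infty\tau_\gamma\ge\gamma$. For fixed $N$ and $L$, there is a number $I=I(N,L)>0$ such that*
$$D(\tau_\gamma)\sim D^*(\gamma)\sim\frac{\log\gamma}{I}\qquad(\gamma\to\infty).$$
*The same holds for the rule with unknown anomaly, for every anomaly that its list covers.*

*Proof.* See Appendix A.

## 4. Performance Analysis

### 4.1. Results

We now let the scene grow at fixed density, after taking the limit in $\gamma$. Let $I_-(\lambda)$ and $I_+(\lambda)$ be the lower and upper limits of $I(\lfloor\lambda L^d\rfloor,L)$ as $L\to\infty$. Implied constants may depend on $d,p,q,\mu_0,\mu_1$.

**Theorem 2.** *Let $d=2$. Then $I_-(\lambda)>0$ for every $\lambda>0$. As $\lambda\to\infty$, the following hold for both $I_-$ and $I_+$.*

*(i) If $\chi>0$ and $v=0$, then*
$$\log\frac1{I_\pm(\lambda)}=(1+o(1))\,\frac{4\pi\sqrt{\det\Sigma_q}}{\chi^2}\,\lambda .$$

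*(ii) If $v\neq0$, then $\log(1/I_\pm(\lambda))=\Theta(\lambda)$.*

*(iii) If $\chi=0$ and $v=0$, then $\log(1/I_\pm(\lambda))=\Theta(\lambda^2)$.*

*Proof.* See Appendices B–D.

The three cases are exhaustive. Examples are a person carrying an unusual object, a cyclist among pedestrians, and a person who moves erratically while keeping pace with the crowd. When $\chi=0$, every frame has exactly the nominal law, and detection rests entirely on the relation between frames.

The following heuristic explains the exponents. Two candidate paths in the plane meet about $\log T$ times in $T$ frames. Each meeting contributes an amount $\kappa$ of information, and the evidence concentrates on the true path once $\kappa\log T$ is of order one. In cases (i) and (ii), $\kappa$ is of order $1/\lambda$. In case (iii), the anomalous steps can be reproduced by exchanging destinations between nearby objects. This cancels the first order and leaves $\kappa$ of order $1/\lambda^2$.

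### 4.2. Impact of the Dimension

In higher dimensions two paths meet only finitely often, and a dense crowd dilutes the evidence over all of its members.

**Theorem 3.** *Let $d\ge3$. There is $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$ and $N=\lfloor\lambda L^d\rfloor$, we have $I(N,L)=\Theta(1/N)$ as $L\to\infty$. The constants may also depend on $\lambda$.*

*Proof.* See Appendices A–C.

### 4.3. Comparison with Existing Methods

MONAD computes its evidence from a fixed number of recent frames. In the present model, consider any rule of the form
$$s_0=0,\qquad s_t=\max\{s_{t-1}+\delta_t,0\},\qquad \tau=\min\{t:s_t\ge h\},$$
where $\delta_t=f(Y_{t-w+1},\dots,Y_t)$ and $w\ge2$. The function $f$ is otherwise arbitrary, so it may be a nearest neighbor score or the output of a trained network.

**Theorem 4.** *Fix $N$, $L$ and a bounded measurable $f$ with $E_1\delta_w>0$. If $h=h(\gamma)$ is chosen so that $E_\infty\tau\ge\gamma$, then*
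$$\liminf_{\gamma\to\infty}\frac{D(\tau)}{\log\gamma}\ge\frac{N}{B^{2w}} .$$

*Proof.* See Appendix E.

By Theorem 2, in a large planar scene of fixed density, every such rule with fixed $w$ is slower than (2) by a factor of order at least $N$.

### 4.4. Computational Complexity

Given $M_t$, the update (2) takes $O(|\mathcal U|V)$ operations. The conditional expectations in (1) are marginals of a weighted perfect matching, and so involve permanents of $N\times N$ matrices. They can be approximated in randomized polynomial time [23]. Our guarantees concern the exact rule, and we do not analyze approximations.

## 5. Conclusion

For a planar crowd of independent random walkers, the loss of identities costs a factor in the asymptotic delay that is bounded in terms of the density and the anomaly, whatever the size of the scene. For dense crowds this factor is exponential in the density or in its square, according to the type of anomaly. Fixed-window CUSUM rules pay instead a factor proportional to the number of objects, or more. We have not determined the constants in Theorem 2(ii) and (iii). Interacting crowds, learned nominal models and fast approximations of (2) also remain open.

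## Appendix A. Proof of Theorem 1

Throughout the appendices, $c$ and $C$ are positive constants that depend only on $d,p,q,\mu_0,\mu_1$ and may change from line to line. We write $X_t=X_t^1$, and $\|\cdot\|$ is the $\ell^2$ norm on the torus.

**Likelihood ratios.** Under $P_\infty$, condition on the labeled past, with $X_{t-1}=x$, and on $Y_t$. By exchangeability, object 1 takes step $u$ with probability $E_\infty[N_t(x,u)\mid\eta_{t-1},\eta_t]/\eta_{t-1}(x)$. Its feature is then a uniform choice among those in the arrival cell. The anomaly reweights this step by $(q/p)(u)\rho(F)$. Hence, for $t\ge\nu$,
$$P_\nu(X_t=y,\ Y_t\in\cdot\mid\text{labeled past})=M_t(X_{t-1},y)\,P_\infty(Y_t\in\cdot\mid\eta_{t-1}).$$
Rows of $M_t$ at occupied cells have sums in $[B^{-2},B^2]$. By induction, the likelihood ratio of $P_\nu$ to $P_\infty$ on $\mathcal F_t$ is
$$\Lambda_{\nu,t}=(\eta_{\nu-1}/N)M_\nu\cdots M_t\mathbf 1 .$$

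We also use the larger filtration $\mathcal G_t=\sigma(X_0,\mathcal F_t)$, $t\ge0$. Put
$$z_t=\mathbf 1_{X_0}M_1\cdots M_t,\qquad Z_t=\sum_xz_t(x),\qquad a_t=z_t/Z_t,\qquad K_T=E_1\log Z_T .$$
Then $Z_t=dP_1/dP_\infty$ on $\mathcal G_t$, and $a_t$ is the law of $X_t$ given $\mathcal G_t$ under $P_1$. Moreover,
$$E_\infty[z_{t+1}\mid\mathcal G_t]=z_t*q,\qquad E_1[a_{t+1}\mid\mathcal G_t]=a_t*q .$$

**The rate.** At each time, the positions are i.i.d. uniform under both laws. Revealing $X_s$ can only increase the divergence of the frames after $s$, so the chain rule gives $K_{s+t}\le K_s+K_t$. Define $I=\lim K_T/T=\inf K_T/T$.

The variables $U_{s,t}=\log(M_{s+1}\cdots M_t)(X_s,X_t)$ form a stationary, integrable, superadditive array over the ergodic labeled process. The difference $K_T-E_1U_{0,T}$ is the mean entropy of $a_T$, which is at most $d\log(2RT+1)$. By Kingman's theorem [24], $U_{0,T}/T\to I=\sup_TE_1U_{0,T}/T$ almost surely. Therefore, for every $T$,
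$$\frac{K_T-d\log(2RT+1)}{T}\le I\le\frac{K_T}{T}. \tag{3}$$

Next, $\Lambda_{1,T}\ge e^{U_{0,T}}/N$. Also $E_1[1/a_T(X_T)\mid\mathcal G_T]\le V$, which gives
$$E_1[\Lambda_{1,T}e^{-U_{0,T}}]\le V\,E_1[\Lambda_{1,T}/Z_T]=V.$$
So $T^{-1}\log\Lambda_{1,T}\to I$ in $P_1$-probability. There are finitely many initial positions, and each has positive probability. Hence, for $s\ge\nu$, the convergence $k^{-1}\log\Lambda_{s,s+k-1}\to I$ under $P_\nu$ is uniform in $s$, $\nu$ and the labeled past before $s$.

**Positivity.** The chain rule and convexity give $I\ge E_1\log\Lambda_{1,1}$. Since $\Lambda_{1,1}\le B^2$, every statistic $S$ of $(Y_0,Y_1)$ with $E_\infty S=0$ satisfies
$$I\ge c\,E_\infty(\Lambda_{1,1}-1)^2\ge c\,(E_1S)^2/E_\infty S^2 .$$
If $\chi>0$, take $S=\sum_i(\rho(F_1^i)-1)$. The last ratio is then $\chi^2/N$.

If $q\ne p$, take $S=\sum_y\phi(y)(\eta_1-\eta_0*p)(y)$ with $\phi=\eta_0*(q-p)$. Then $E_1S=E\|\phi\|^2/N=\|q-p\|^2$ and $E_\infty S^2\le CV\,E\eta_0(0)^3\le CN(1+\lambda)^2$. In both cases,
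$$I\ge\frac{c}{(1+\lambda)^2N}. \tag{4}$$
This also proves the lower bound in Theorem 3.

**Performance of the rule.** The statistic in (2) equals $\sum_{\nu=1}^t\Lambda_{\nu,t}$. Subtracting $t$ gives a $P_\infty$-martingale, so $E_\infty\tau_\gamma\ge\gamma$ by optional stopping and Fatou's lemma.

Divide the time from $\nu$ on into blocks of $k=\lceil(1+\varepsilon)\log\gamma/I\rceil$ frames. Whatever the past, the likelihood ratio of a block exceeds $\gamma$ with probability $1-o(1)$. Hence $D(\tau_\gamma)\le(1+o(1))k$.

For an unknown anomaly, the martingale property is unchanged. For each $\varepsilon$, some candidate $j$ has $\Lambda^{(j)}_{s,s+k-1}\ge e^{-\varepsilon k}\Lambda_{s,s+k-1}$ for all $s$ and $k$. The same block argument applies.

**Optimality.** Let $E_\infty\tau\ge\gamma$ and $k=\lfloor(1-\varepsilon)\log\gamma/I\rfloor$. Some $\nu$ satisfies $P_\infty(\tau<\nu+k\mid\tau\ge\nu)\le k/\gamma$, since otherwise a geometric series gives $E_\infty\tau<\gamma$. For this $\nu$, a change of measure gives
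$$P_\nu(\tau<\nu+k\mid\tau\ge\nu)\le\frac k\gamma e^{(1+\varepsilon)Ik}+P_\nu\big(\log\Lambda_{\nu,\nu+k-1}>(1+\varepsilon)Ik\mid\tau\ge\nu\big)\to0. \tag{5}$$
Thus $D(\tau)\ge(1-o(1))k$. ∎

## Appendix B. Notation and an Occupancy Bound

In Appendices B–D, $\lambda=N/V$ is sufficiently large, and $L$ is sufficiently large in terms of $\lambda$. The required size of $L$ is bounded on bounded sets of $\lambda$.

Write $e_k(x)=e^{ik\cdot x}$ and $\hat f(k)=\sum_xf(x)e_k(x)$. The symbol $\operatorname{Av}$ denotes the average over the $V$ frequencies of the torus, so $\|f\|^2=\operatorname{Av}|\hat f|^2$. We write $|k|$ for the distance from $k$ to $2\pi\mathbb Z^d$.

We use the following standard estimates for $u\in\mathcal U$:
$$1-|\hat p(k)|^2\asymp1-|\hat q(k)|^2\asymp|k|^2,\qquad \|(\mathbf 1_u-p)*p^{*j}\|_1\le C(j+1)^{-1/2}, \tag{6}$$
$$\max_xp^{*j}(x)\le C\big((j+1)^{-1/2}+L^{-1}\big)^d,\qquad |Vp^{*j}(x)-1|\le Ve^{-cj/L^2}. \tag{7}$$
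The first estimate follows from the positivity of $p$ and $q$ on $\mathcal U$, and it gives (7) by Fourier inversion. The second follows from the same bound for a binomial law, because $p$ dominates a multiple of a fair coin in each coordinate direction.

Call $(t,x)$ *bad* if $|\eta_t(x)-\lambda|>\lambda^{4/5}$, and *good* otherwise. Bad cells do occur on our time scales, and they are correlated with $z_t$ and $a_t$. The next lemma controls their contribution.

**Lemma 1.** *One can declare certain pairs $(t,x)$ exceptional, in an $\mathcal F_{t-1}$-measurable way, so that the following hold under both $P_1$ and $P_\infty$.*

*(a) If $d\ge3$, no pair is exceptional. If $d=2$, each pair is exceptional with probability at most $e^{-c\lambda^{5/2}}$ given $X_0$.*

*(b) Let $\varphi_t$ be $z_t$ or $a_t$. For every $T$, every $(\mathcal G_t)$-stopping time $\sigma$ and every shift $s$,*
$$\sum_{t=0}^TE\Big[\sum_{x}\varphi_t(x)^2(1+\eta_t(x+s))\mathbf 1\{(t,x+s)\text{ is bad and not exceptional}\};\,t\le\sigma\Big]\le e^{-c\sqrt\lambda}\sum_{t=0}^TE[\|\varphi_t\|^2;\,t\le\sigma].$$

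*Proof.* Let $m_i=2^i-1$ and $\pi_i=\max p^{*m_i}$. Consider the forecasts $f_i=(\eta_{t-m_i}*p^{*m_i})(x)$, so that $f_0=\eta_t(x)$. Set
$$\begin{aligned}d=2:&\quad i_*=\lceil2\log_2\lambda\rceil,&&\Delta_i=\lambda^{3/4};\\ d\ge3:&\quad i_*=\lceil\tfrac{12}5\log_2L\rceil,&&\Delta_i=\lambda^{3/4}2^{-i/8}.\end{aligned}$$
By (7), for $i\le i_*$ we have $\pi_i\le C2^{-i}$ if $d=2$, and $\pi_i\le C2^{-5i/4}$ if $d\ge3$. In both cases,
$$\Delta_i\ge2\pi_i,\qquad \frac{\Delta_i^2}{\lambda\pi_i}\ge c\sqrt\lambda\,2^i,\qquad \lambda^{3/4}+\sum_{i<i_*}\Delta_i\le\lambda^{4/5}.$$

Declare $(t,x)$ exceptional if $|f_{i_*}-\lambda|>\lambda^{3/4}$. For $d\ge3$ this is impossible by (7). For $d=2$, condition on object 1. Then $f_{i_*}$ is a sum of independent terms in $[0,\pi_{i_*}]$, with mean within 1 of $\lambda$. Bernstein's inequality gives (a).

Suppose that $(t,x)$ is bad and not exceptional. Taking the largest $i<i_*$ with $|f_i-f_{i+1}|>\Delta_i$ shows that one of the events
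$$\mathcal E_i(t,x)=\{|f_i-f_{i+1}|>\Delta_i,\ f_{i+1}\le2\lambda\}$$
occurs.

Fix $i$ and put $m=m_{i+1}$. Let $\mathcal H$ be generated by the entire history of object 1 and the histories of the other objects up to time $t-m$. Given $\mathcal H$, the forecast $f_i$ is a sum of independent terms in $[0,\pi_i]$, with mean within $\pi_i$ of $f_{i+1}$. On $\{f_{i+1}\le2\lambda\}$ we also have $E[(1+\eta_t(x))^2\mid\mathcal H]\le C\lambda^2$. The Bernstein and Cauchy–Schwarz inequalities give
$$E[(1+\eta_t(x))\mathbf 1_{\mathcal E_i(t,x)}\mid\mathcal H]\le C\lambda\, e^{-c\sqrt\lambda\,2^i}.$$

Put $\varphi_t=\varphi_0$ for $t<0$. The bounds on the row sums of $M_t$ give, pathwise,
$$\varphi_t(x)^2\le C^m\sum_{|y-x|_\infty\le Rm}\varphi_{t-m}(y)^2 .$$
Both this right side and the event $\{t-m\le\sigma\}\supset\{t\le\sigma\}$ are $\mathcal H$-measurable. Sum over $x$ and $t$. The $m$ negative times contribute a factor of at most $m+1$, since $\|\varphi_0\|=1$. So level $i$ contributes at most $C^{2^i}\lambda e^{-c\sqrt\lambda2^i}$ times the sum on the right of (b). Summing over $i$ proves (b). ∎

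## Appendix C. Upper Bounds on $I$ in Theorems 2 and 3

We bound the second moment of $Z_T$ under $P_\infty$.

### C.1. One step

Condition on $\mathcal G_t$, and write $z=z_t$ and $\eta=\eta_t$. For occupied cells, put
$$\omega(x,u)=\frac{N_{t+1}(x,u)}{\eta(x)p(u)},\qquad \theta=\omega-1 .$$
The vectors $\theta(x,\cdot)$ are independent over $x$ and centered, with second moments at most $C/\eta(x)$. By (1), $z_{t+1}=y\,\bar\rho_{t+1}$, where
$$y(x')=\sum_uz(x'-u)\,q(u)\,E[\omega(x'-u,u)\mid\eta_{t+1}].$$
Given the positions, the averages $\bar\rho_{t+1}(x)$ are independent, with mean 1 and variance $\chi^2/\eta_{t+1}(x)$. Hence
$$\operatorname{Var}\hat z_{t+1}(k)\le\operatorname{Var}\hat y(k)+\chi^2\,E\sum_{x:\,\eta_{t+1}(x)>0}\frac{z_{t+1}(x)^2}{\eta_{t+1}(x)}. \tag{8}$$

Let $b$ be the sum of $z(x)^2$ over the cells within $\ell^\infty$ distance $4R$ of a cell that is bad at time $t$. Let $\mathcal D(z)=\operatorname{Av}(1-|\hat q|^2)|\hat z|^2$.

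**Lemma 2.** *We always have $\operatorname{Var}\hat y(k)\le C(\|z\|^2/\lambda+b)$. If $v=0$, then*
$$\operatorname{Var}\hat y(k)\le C\Big(\frac{\mathcal D(z)+|k|^2\|z\|^2}{\lambda}+\frac{\|z\|^2}{\lambda^2}+b\Big).$$

*Proof.* Put $w=ze_k$. Then $\hat y(k)-E\hat y(k)$ is the conditional expectation, given $\eta_{t+1}$, of
$$\sum_xw(x)\sum_uq(u)e_k(u)\theta(x,u).$$
The variance of this sum is at most $C\sum z^2/\eta\le C(\|z\|^2/\lambda+b)$. This proves the first bound.

Now let $v=0$. Replacing $e_k(u)$ by 1 makes an error of variance at most $C|k|^2(\|z\|^2/\lambda+b)$. Since $\sum_up(u)\theta(x,u)=0$, we may then replace $q$ by $q-p$.

The measure $q-p$ has zero mass and zero mean. It is therefore a linear combination of measures
$$\mathbf 1_{u+e}-\mathbf 1_u+\mathbf 1_{u'}-\mathbf 1_{u'+e},$$
where $e$ is a coordinate vector, $u\ne u'$, and all four points lie in $\mathcal U$. Indeed, a function on $\mathcal U$ that annihilates all these measures has constant increments, so it is affine.

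It suffices to treat one such measure. The sum to be estimated is then $\sum_xw(x)(A_x+A'_x)$, where
$$A_x=\theta(x,u+e)-\theta(x,u),\qquad A'_x=\theta(x,u')-\theta(x,u'+e).$$
Put $s=u-u'$. When $x$ and $x+s$ are occupied, define
$$H_x=\omega(x,u+e)\,\omega(x+s,u')-\omega(x,u)\,\omega(x+s,u'+e).$$
Each of the two products is the density of the law obtained by choosing one object at $x$ and one at $x+s$, and prescribing their steps. In both cases, the prescribed destinations are $x+u$ and $x+u+e$. The two laws of $\eta_{t+1}$ therefore coincide, so
$$E[H_x\mid\eta_{t+1}]=0 .$$
Expanding the products gives $H_x=A_x+A'_{x+s}+J_x$, where
$$J_x=\theta(x,u+e)\,\theta(x+s,u')-\theta(x,u)\,\theta(x+s,u'+e).$$

Let $w^\circ(x)=w(x)$ if $x$ and $x+s$ are both good, and $w^\circ(x)=0$ otherwise. Subtracting $\sum_xw^\circ(x)H_x$ does not change the conditional expectation. It leaves
$$\sum_x(w-w^\circ)(x)A_x+\sum_x\big(w(x)-w^\circ(x-s)\big)A'_x-\sum_xw^\circ(x)J_x .$$
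The coefficients in the first two sums vanish at empty cells. If $x-s$, $x$ and $x+s$ are good, these coefficients are $0$ and $w(x)-w(x-s)$. Otherwise, $x$ and $x-s$ are both within distance $4R$ of a bad cell. So the first two sums have variance at most $C(\|w-w(\cdot-s)\|^2/\lambda+b)$. By (6),
$$\|w-w(\cdot-s)\|^2\le C(\mathcal D(z)+|k|^2\|z\|^2).$$
Finally, the $J_x$ are orthogonal, because $2s\ne0$ on the torus. Also $EJ_x^2\le C/\lambda^2$ whenever $w^\circ(x)\ne0$. So the last sum has variance at most $C\|z\|^2/\lambda^2$. ∎

### C.2. Summation over time

Fix $T$, with $\log T\le\lambda^{9/4}$ if $d=2$. Let $\sigma$ be the first $t\ge0$ such that $(t,x)$ or $(t+1,x)$ is exceptional for some $x$ with $|x-X_0|_\infty\le R(T+4)$. This is a $(\mathcal G_t)$-stopping time. Define
$$S_t(k)=E_\infty[|\hat z_t(k)|^2;\,t\le\sigma],\qquad \mathcal O=\sum_{t=0}^T\operatorname{Av}S_t,\qquad \mathcal V(k)=\sum_{t<T}E_\infty[\operatorname{Var}(\hat z_{t+1}(k)\mid\mathcal G_t);\,t<\sigma].$$
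Let $g_T=\sum_{j=0}^T|\hat q|^{2j}$ and $G_T=\operatorname{Av}g_T$. Since $S_0=1$ and $E_\infty[\hat z_{t+1}\mid\mathcal G_t]=\hat q\hat z_t$, iteration gives
$$\sum_{t=0}^TS_t(k)\le g_T(k)\,(1+\mathcal V(k)). \tag{9}$$

By Lemma 1, the terms $b$ and the bad cells in (8) contribute at most $Ce^{-c\sqrt\lambda}\mathcal O$ to $\mathcal V(k)$. The first bound of Lemma 2 then gives $\mathcal V(k)\le C\mathcal O/\lambda$. Multiplying (9) by $1-|\hat q|^2$ and averaging yields
$$\sum_{t\le T}E_\infty[\mathcal D(z_t);\,t\le\sigma]\le1+C\mathcal O/\lambda .$$
When $v=0$, we insert this into the second bound of Lemma 2. In all cases we obtain
$$\mathcal V(k)\le\Big(\kappa+\frac{C|k|^2}\lambda\Big)\mathcal O+\frac C\lambda,\qquad \kappa=\begin{cases}\dfrac{\chi^2}{\lambda-\lambda^{4/5}}+\dfrac C{\lambda^2},&v=0,\\[2mm] C/\lambda,&v\ne0.\end{cases}$$

By (6), $|k|^2g_T(k)\le C$. Averaging (9) therefore gives
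$$\mathcal O\le2G_T+(\kappa G_T+C/\lambda)\,\mathcal O .$$
Suppose that $\kappa G_T\le1-\varepsilon$. For large $\lambda$ we get $\mathcal O\le4G_T/\varepsilon$, and hence
$$E_\infty Z_{T\wedge\sigma}^2=1+\mathcal V(0)\le2+4/\varepsilon .$$
By Jensen's inequality,
$$K_T\le\log E_\infty Z_{T\wedge\sigma}^2+2T(\log B)\,P_1(\sigma<T).$$
By Lemma 1(a), the last term is zero for $d\ge3$ and at most $CT^4e^{-c\lambda^{5/2}}\le1$ for $d=2$. So (3) gives
$$I\le C_\varepsilon/T\qquad\text{whenever }\kappa G_T\le1-\varepsilon. \tag{10}$$

Let $d=2$ and $L>2RT$. Then $G_T$ is the expected number of meetings of two planar $q$-walks up to time $T$. The local limit theorem gives $G_T\sim(\log T)/(4\pi\sqrt{\det\Sigma_q})$. Take $T$ to be the integer part of
$$\exp\big((1-2\varepsilon)\,4\pi\sqrt{\det\Sigma_q}\,/\kappa\big).$$
Then $\log T\le C\lambda^2$, and (10) proves the upper bounds on $I_+$ in all three cases of Theorem 2.

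Let $d\ge3$. By (6), $G_T\le(T+1)/V+C$. Since $\kappa\le C/\lambda$, we may take $\varepsilon=1/2$ and $T=\lfloor cN\rfloor$ in (10). Together with (4), this proves Theorem 3. ∎

## Appendix D. Lower Bounds on $I$ in Theorem 2

Here $d=2$, and expectations are under $P_1$ unless marked otherwise. Fix $\varepsilon\in(0,1/2)$. Constants may now also depend on $\varepsilon$. Let $n$ be the integer part of $e^\ell$, where in the three cases of Theorem 2,
$$\text{(i) }\ \ell=(1+3\varepsilon)\frac{4\pi\sqrt{\det\Sigma_q}}{\chi^2}\lambda,\qquad\text{(ii) }\ \ell=C_1\lambda,\qquad\text{(iii) }\ \ell=C_1\lambda^2 .$$
The constant $C_1$ is chosen in Lemma 4. Let $T=\lceil n\lambda^\alpha\rceil$, where the constant $\alpha>0$ is chosen in Section D.3. We shall prove that $I\ge1/T$.

The plan is to find a norm in which the posterior $a_t$ gains more from each frame than it loses by diffusion, unless that frame carries information. The norm is bounded, so information must accumulate.

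### D.1. What one frame does to the posterior

For a step $u$ and a feature $F$, define
$$\psi_\xi(u,F)=\begin{cases}e_\xi(u)\,(\rho(F)-1)/\chi&\text{in case (i)},\\ (e_\xi(u)-\hat p(\xi))\,\Pi(\xi)^{1/2}&\text{in cases (ii) and (iii)}.\end{cases}$$
Here $\Pi=\sum_{j<J}|\hat p|^{2j}$, with $J=n$ in case (ii) and $J=1$ otherwise. Thus $1\le\Pi(\xi)\asymp\min(J,|\xi|^{-2})$. Under $p\otimes\mu_0$, the variable $\psi_\xi$ has mean zero and variance at most 1.

The sum $\sum_ie_\xi(X_t^i)\,\psi_\xi(X_{t+1}^i-X_t^i,F_{t+1}^i)$ can be computed without labels. In case (i), it is a function of $Y_{t+1}$. In the other cases, it equals $\Pi^{1/2}(\hat\eta_{t+1}-\hat p\,\hat\eta_t)(\xi)$.

Put
$$h(k,\xi)=E_{q\otimes\mu_1}[e_k(u)\overline{\psi_\xi}],\qquad\Gamma(k,\zeta)=|h(k,k-\zeta)|^2,\qquad m(\zeta)=\Gamma(0,\zeta).$$
Then $\Gamma\le B^2$, and explicitly
$$\Gamma(k,\zeta)=\begin{cases}\chi^2|\hat q(\zeta)|^2&\text{in case (i)},\\ |\hat q(\zeta)-\hat q(k)\hat p(\zeta-k)|^2\,\Pi(\zeta-k)&\text{in cases (ii) and (iii)}.\end{cases}$$

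Let $W\ge0$ be a deterministic weight on the frequencies with $\operatorname{Av}W\le1$. For a function $f$ of the frequency, write $|f|_W^2=\operatorname{Av}W|f|^2$. Define
$$\Phi_t=|\hat a_t|_W^2\le1,\qquad \Xi_t=\hat a_{t+1}-\hat q\,\hat a_t,\qquad \mathcal O=\sum_{t=0}^TE\|a_t\|^2,$$
$$A_t(k)=\operatorname{Av}_\zeta\Gamma(k,\zeta)|\hat a_t(\zeta)|^2,\qquad \mathcal A_t=\operatorname{Av}WA_t .$$

**Lemma 3.** *There is $r\in(1,2)$, depending only on $\varepsilon$ and the model laws, such that for every such $W$,*
$$(r-1)\,E[|\Xi_t|_W^r\mid\mathcal G_t]^{2/r}\ge\frac{1-\varepsilon}{\lambda}\mathcal A_t-C\Phi_tA_t(0)-C\beta_t. \tag{11}$$
*Here $\beta_t\ge0$ and $\sum_{t<T}E\beta_t\le e^{-c\sqrt\lambda}\mathcal O$. Moreover,*
$$K_T\ge\frac c\lambda\sum_{t<T}EA_t(0)-Ce^{-c\sqrt\lambda}\mathcal O. \tag{12}$$

*Proof.* Condition on $\mathcal G_t$, and drop the index $t$ from $a,\eta,A,\mathcal A,\Phi,\Xi$. Define
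$$s_k(x;u,F)=\frac1\lambda\operatorname{Av}_\xi\,\hat a(k-\xi)\,h(k,\xi)\,e_\xi(x)\,\psi_\xi(u,F),\qquad S(k)=\sum_is_k(X_t^i;X_{t+1}^i-X_t^i,F_{t+1}^i).$$
By the observation above, $S$ is $\mathcal G_{t+1}$-measurable.

*Correlation with the posterior.* We have $\hat a_{t+1}(k)=E[e_k(X_{t+1})\mid\mathcal G_{t+1}]$. The terms of $S$ with $i\ge2$ are centered, even given object 1. Hence
$$E[\hat a_{t+1}(k)\overline{S(k)}]=\frac{A(k)}\lambda,\qquad |ES(k)|\le\frac{\sqrt{A(k)A(0)}}\lambda .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{Re}E\operatorname{Av}W\,\Xi\,\overline S\ge\frac1\lambda\Big(\mathcal A-\sqrt{\mathcal A\,\Phi A(0)}\Big). \tag{13}$$

*Moments of $S$.* Let $Q(x)=E_{p\otimes\mu_0}|s_\cdot(x;u,F)|_W^2$. Parseval's identity gives $\sum_xQ(x)\le\mathcal A/\lambda^2$. The anomalous object contributes at most $B^2Q(X_t)$ to the second moment. Therefore
$$E|S|_W^2\le\mathcal M:=\sum_x(\eta(x)+B^2)Q(x)\le(1+o(1))\frac{\mathcal A}\lambda+\beta_t,$$
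where $\beta_t=\sum_{x\text{ bad}}(\eta(x)+B^2)Q(x)$ and $o(1)$ refers to $\lambda\to\infty$.

We also have $|s_\cdot(x;u,F)|_W^2\le CQ(x)$ pointwise. This is because $p$ is positive on the finite set $\mathcal U$, and $F$ enters only through the bounded factor $\rho(F)-1$. Independent centered vectors $s_i$ in a Hilbert space satisfy
$$E\Big|\sum s_i\Big|^4\le3\Big(\sum E|s_i|^2\Big)^2+\sum E|s_i|^4 .$$
Thus $E_\infty|S|_W^4\le C\mathcal M^2$. The same bound holds under $P_1$, since the one-step density $Z_{t+1}/Z_t$ is at most $B^2$.

Let $r'=r/(r-1)$. For any $\varepsilon'>0$, interpolation between the second and fourth moments gives $E[|S|_W^{r'}]^{2/r'}\le(1+\varepsilon')\mathcal M$ once $r$ is close enough to 2. By Hölder's inequality,
$$E[|\Xi|_W^r]^{2/r}\ge2\operatorname{Re}E\operatorname{Av}W\,\Xi\,\overline S-E[|S|_W^{r'}]^{2/r'}.$$
Insert (13), and use $\sqrt{\mathcal A\Phi A(0)}\le\varepsilon'\mathcal A+\Phi A(0)/(4\varepsilon')$. Taking $\varepsilon'$ small and $r$ close to 2 gives (11).

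*The error term.* We can write
$$s_k(x;u,F)=\frac1\lambda\sum_ya(y)e_k(y)\Theta(x-y),\qquad\Theta(x)=\operatorname{Av}_\xi h(k,\xi)\psi_\xi(u,F)e_\xi(x).$$
In case (i), $\|\Theta\|_1\le C$. In the other cases, $h\psi_\xi$ is an average over $u'\sim q$, with factors of modulus one, of
$$\sum_{j<J}\overline{(e_\xi(u')-\hat p)\hat p^{\,j}}\;(e_\xi(u)-\hat p)\hat p^{\,j}.$$
By (6), $\|\Theta\|_1\le C\sum_{j<J}(j+1)^{-1}\le C\lambda$. The Cauchy–Schwarz inequality now gives $Q(x)\le\sum_s\pi(s)a(x-s)^2$, for a deterministic $\pi\ge0$ of total mass at most $C$.

Lemma 1(b), with $\sigma=\infty$, bounds the contribution of the non-exceptional cells to $\sum_tE\beta_t$. For the exceptional cells, use $a_t(y)\le\mathbf 1\{|y-X_0|_\infty\le RT\}$, Lemma 1(a) and Cauchy–Schwarz. Their contribution is at most $C\lambda T^3e^{-c\lambda^{5/2}}$. This is negligible, since $\log T\le C\lambda^2$ and $\mathcal O\ge1$.

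*Information.* Put $\mathcal L=Z_{t+1}/Z_t\le B^2$, and apply the above with $W=V\mathbf 1_{\{k=0\}}$. Since $ES(0)=A(0)/\lambda$ and $E_\infty S(0)=0$,
$$E\log\mathcal L\ge c\,E_\infty(\mathcal L-1)^2\ge c\Big(\frac{2A(0)}\lambda-E_\infty|S(0)|^2\Big)\ge c\Big(\frac{A(0)}{2\lambda}-\beta_t\Big).$$
Summing over $t$ gives (12). ∎

### D.2. Choice of the weight

Let $g(k)=(1/n+1-|\hat q(k)|^2)^{-1}$. For fixed $n$, as $L\to\infty$, the averages below converge uniformly in $\zeta$ to integrals over $(-\pi,\pi]^2$ with normalized measure. We write these as $\int$.

By (6) and the expansion $1-|\hat q(k)|^2=k^{\mathsf T}\Sigma_qk+O(|k|^4)$,
$$g\ge\frac12,\qquad g(k)|k|^2\le C,\qquad G:=\int g\sim\frac{\log n}{4\pi\sqrt{\det\Sigma_q}} .$$
In cases (ii) and (iii), we also have
$$\inf_\zeta\int m(k)\,\Gamma(k,\zeta)\,dk\ge c_1>0. \tag{14}$$
To see this, it suffices to take $\Pi=1$. The trigonometric polynomial $\hat q-\hat p$ is nonzero. For each $\zeta$, so is $k\mapsto\hat q(\zeta)-\hat q(k)\hat p(\zeta-k)$, whose coefficient at $(2R,2R)$ does not vanish. The integral is therefore positive, and it is continuous in $\zeta$.

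**Lemma 4.** *For a suitable $C_1$, there is a weight $W$ with $\operatorname{Av}W=1$ such that $W(k)\ge c\lambda^{-3}g(k)$ for $|k|\le c$, and*
$$\frac{W(\zeta)}{g(\zeta)}\le\frac{1-\varepsilon}\lambda\operatorname{Av}_kW(k)\,\Gamma(k,\zeta)\qquad\text{for all }\zeta. \tag{15}$$

*Proof.* We take $W$ proportional to $g|\hat q|^2$ in case (i), and to $g\,(m+c_2/\lambda)$ otherwise, where $c_2$ is a small constant. The normalizing factor is at most $CG\le C\lambda^2$, which gives the lower bound on $W$.

*Case (i).* Inequality (15) reduces to $(1-\varepsilon)\chi^2\operatorname{Av}g|\hat q|^2\ge\lambda$. This holds by the choice of $n$, since $\int g|\hat q|^2=G-O(1)$.

In the other two cases, it suffices to prove the following inequality, which has room to spare:
$$m(\zeta)+\frac{c_2}\lambda\le\frac1{4\lambda}\int g(k)\Big(m(k)+\frac{c_2}\lambda\Big)\Gamma(k,\zeta)\,dk. \tag{16}$$
Write $\Omega(k,\zeta)=\hat q(\zeta)-\hat q(k)\hat p(\zeta-k)$. This is a Lipschitz function.

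*Case (iii).* Here $\Gamma=|\Omega|^2$, so $\Gamma(k,\zeta)\ge m(\zeta)/2-C|k|^2$. With (14), the integral in (16) is at least
$$\frac{c_1}2+\frac{c_2}\lambda\Big(\frac{G\,m(\zeta)}2-C\Big).$$
Take $c_2=c_1/16$, and take $C_1$ so large that $G\ge8\lambda^2/c_2$. Then (16) holds.

*Case (ii).* We have $\Omega(0,k)=iv\cdot k+O(|k|^2)$ and $\Omega(k,0)=-iv\cdot k+O(|k|^2)$. Choose a small $c_0$, and let
$$\mathcal C=\{k:\ |v\cdot k|\ge|v||k|/2,\ \ n^{-1/2}\le|k|\le c_0\}.$$
On $\mathcal C$, we have $m(k)\ge c$, $|\Omega(k,0)|\ge c|k|$ and $g(k)\asymp|k|^{-2}$. We claim that
$$\int g\,m\,\Gamma(\cdot,\zeta)\ge c\,m(\zeta)\log n-C. \tag{17}$$

Suppose that $|\zeta|\ge n^{-1/4}$. For $|k|\le|\zeta|/2$, we have $\Pi(\zeta-k)\asymp\Pi(\zeta)\asymp|\zeta|^{-2}$. Hence $\Gamma(k,\zeta)\ge c\,m(\zeta)-C|k|^2/|\zeta|^2$. Integrating over $\mathcal C\cap\{|k|\le|\zeta|/2\}$ gives (17).

Suppose that $|\zeta|<n^{-1/4}$. For $k\in\mathcal C$ with $|k|\ge n^{-1/5}$, we have $|\Omega(k,\zeta)|\ge c|k|$ and $\Pi(\zeta-k)\ge c|k|^{-2}$. Hence $\Gamma(k,\zeta)\ge c$, and the integral is at least $c\log n$. Since $m\le B^2$, this again gives (17).

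A convex combination of (14) and (17) yields $\int gm\Gamma(\cdot,\zeta)\ge c_3(1+m(\zeta)\log n)$. Taking $c_2=c_3/4$ and $C_1=5/c_3$ gives (16). ∎

### D.3. Information must accumulate

Put $\mathcal I=\sum_{t<T}EA_t(0)$.

**Step 1: $\mathcal O\le C\lambda(\mathcal I+1)$.** In case (i), $a_t\ge0$ gives
$$A_t(0)=\chi^2\|a_t*q\|^2\ge\chi^2q(0)^2\|a_t\|^2,$$
and the claim follows.

In the other cases, apply (11) with $W=m/B^2$. Then $\Phi_t=A_t(0)/B^2$, and $\mathcal A_t\ge c\|a_t\|^2$ by (14). Since $\Xi_t$ is centered,
$$E[\Phi_{t+1}\mid\mathcal G_t]\ge E[|\Xi_t|_W^2\mid\mathcal G_t]\ge\frac c\lambda\|a_t\|^2-CA_t(0)-C\beta_t .$$
Summing over $t<T$ gives $c(\mathcal O-1)/\lambda\le C(\mathcal I+1)+Ce^{-c\sqrt\lambda}\mathcal O$, and the claim follows again.

Consequently, for every weight,
$$\sum_{t<T}E\beta_t\le e^{-c\sqrt\lambda}(\mathcal I+1),\qquad K_T\ge\frac{c\,\mathcal I}\lambda-1. \tag{18}$$
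From now on, $W$ is the weight of Lemma 4.

**Step 2: $\Phi_t$ is often not too small.** Let $t\le T$ and $|k|\le c/\sqrt T$. Jensen's inequality, conditionally on $X_0$, gives $E|\hat a_t(k)|^2\ge|\hat q(k)|^{2t}\ge1/2$. The average of $|\hat a_t|^2$ over these frequencies lies in $[0,1]$, so it is at least $1/4$ with probability at least $1/3$.

These frequencies form a fraction at least $c/T$ of all frequencies, and $g\ge n/2$ on them. By Lemma 4,
$$P_1(\Phi_t\ge\delta)\ge\frac13,\qquad\text{where }\ \delta=c\lambda^{-\alpha-3}. \tag{19}$$

**Step 3: growth.** We use the inequality of Ricard and Xu [22]. For $1<r\le2$ and a random vector $\mathbf x$ in a Euclidean space, it states that
$$(E|\mathbf x|^r)^{2/r}\ge|E\mathbf x|^2+(r-1)\,(E|\mathbf x-E\mathbf x|^r)^{2/r}.$$
They prove it for $L_r$ spaces and conditional expectations. The form above follows by embedding Euclidean space isometrically in $L_r$ with Gaussian variables.

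Put $\vartheta=r/2<1$ and $\Psi_t=\Phi_t+\delta$. Apply the inequality, given $\mathcal G_t$, to $\hat a_{t+1}$ with an extra constant coordinate $\sqrt\delta$. By (15),
$$|\hat q\,\hat a_t|_W^2+\frac{1-\varepsilon}\lambda\mathcal A_t\ge\operatorname{Av}W\Big(|\hat q|^2+\frac1g\Big)|\hat a_t|^2=\Big(1+\frac1n\Big)\Phi_t .$$
With (11), we obtain
$$E[\Psi_{t+1}^\vartheta\mid\mathcal G_t]^{1/\vartheta}\ge\Psi_t\,(1+x-y),\qquad x=\frac{\Phi_t}{n\Psi_t},\quad y=CA_t(0)+\frac{C\beta_t}\delta .$$
For $0\le x\le1$ and $y\ge0$, we have
$$(1+x-y)_+^\vartheta\ge(1+x)^\vartheta-y\ge1+(2^\vartheta-1)x-y.$$
Also $\Psi_t^\vartheta\le2$, and $\Psi_t^\vartheta x\ge\delta^\vartheta/(2n)$ on the event in (19). Hence
$$E\Psi_{t+1}^\vartheta-E\Psi_t^\vartheta\ge\frac{c\,\delta^\vartheta}n-C\,EA_t(0)-\frac C\delta E\beta_t .$$
Sum over $t<T$ and use (18). Since $e^{-c\sqrt\lambda}/\delta\le1$ for large $\lambda$,
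$$\mathcal I+1\ge\frac{c\,T\delta^\vartheta}n\ge c\,\lambda^{\alpha(1-\vartheta)-3}.$$

The exponent $r$ does not depend on $\alpha$, so we may choose $\alpha=10/(1-\vartheta)$. Then (18) gives $K_T\ge c\lambda^6$, while $\log T\le C\lambda^2$. By (3), $I\ge1/T$.

Since $\log T=\ell+O(\log\lambda)$ and $\varepsilon$ is arbitrary, this proves the lower bounds on $I_-$ in (i)–(iii).

**Step 4: all densities.** Adding an independent nominal object to the video is the same randomization under $P_1$ and $P_\infty$. By the data processing inequality, $K_T$ is nonincreasing in $N$ for fixed $L$, and so is $I$. Thus $I_-$ is nonincreasing in $\lambda$. It is positive for all large $\lambda$, so it is positive for every $\lambda>0$. With Appendix C, this proves Theorem 2. ∎

## Appendix E. Proof of Theorem 4

Let $\mathsf Q_w$ and $\mathsf P_w$ be the laws of $(Y_1,\dots,Y_w)$ under $P_1$ and $P_\infty$. The density $d\mathsf Q_w/d\mathsf P_w$ is the conditional expectation, given these frames, of
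$$\frac1N\sum_{i=1}^N\ \prod_{t=1}^w\frac qp(X_t^i-X_{t-1}^i)\,\rho(F_t^i).$$
Under $P_\infty$, the $N$ products are i.i.d. with mean 1 and values in $[B^{-2w},B^{2w}]$. The density therefore lies in the same interval and has variance at most $B^{2w}/N$. Hence
$$\mathrm{KL}(\mathsf Q_w\|\mathsf P_w)\le I':=B^{2w}/N .$$

Consider a surrogate change. From time $\nu$ on, each frame is drawn from its $\mathsf Q_w$-conditional law given the previous $w-1$ frames. Windows of $w$ frames then form a Markov chain with stationary law $\mathsf Q_w$.

The nominal video is Markov, and it satisfies Doeblin's condition because $\eta_t$ is a finite, irreducible, aperiodic chain. The surrogate transition has a density bounded above and below with respect to the nominal one, so it also satisfies Doeblin's condition. Bounded functions of the window therefore obey the weak law of large numbers, uniformly in the initial state.

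In particular, under the surrogate change, $\delta_t$ has long-run mean $\bar\delta=E_1\delta_w>0$. The log-likelihood ratio against $P_\infty$ grows at the rate
$$\mathrm{KL}(\mathsf Q_w\|\mathsf P_w)-\mathrm{KL}(\mathsf Q_{w-1}\|\mathsf P_{w-1})\le I'.$$

For fixed $h$, the positive drift and the bounded density show that, under $P_\infty$, the rule stops within a fixed number of frames with probability bounded below, whatever the past. So $E_\infty\tau<\infty$ for every $h$, and $h(\gamma)\to\infty$.

Apply the argument of (5) to the surrogate change, with $I'$ in place of $I$. It gives a time $\nu$ such that, given $\tau\ge\nu$, the rule stops within $(1-\varepsilon)(\log\gamma)/I'$ frames with probability tending to 0. On the other hand, $s_t\ge\delta_\nu+\dots+\delta_t$, so it stops within $(1+\varepsilon)h/\bar\delta$ frames with probability tending to 1. Hence
$$h/\bar\delta\ge(1-o(1))(\log\gamma)/I'.$$

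Under the true change $P_1$, the ergodic theorem gives $s_t/t\to\bar\delta$ almost surely, so $\tau/h\to1/\bar\delta$. Fatou's lemma gives $D(\tau)\ge E_1\tau\ge(1-o(1))h/\bar\delta$, which proves the theorem. ∎
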